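# Memorization at Every Budget under Data-Specific Indistinguishability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the utility-trust trade-off of *Data-Specific Indistinguishability* (DSI; Xiao, Yang & Suh, 2025) can be pushed. We run the DSI training framework with its optimal Gaussian noise. For linear models, we show that the utility cost can be removed and that the budget does not bound memorization.

For gradient descent on the logistic or hinge loss with nearly orthogonal features, we prove a training-error bound that improves as the budget is tightened. With $n$ random unit features in $\mathbb R^d$ and enough full-batch rounds, the error averaged over rounds is $O(n/d)$, for all labels and every budget. This rate is tight for the hinge loss at small budgets, as $n,d\to\infty$ with a small fixed ratio. DSI training therefore stores $\Theta(d)$ random labels, the order of the model's capacity. In a tabular softmax model, the noise exposes a secret that the same optimizer would almost never expose without noise.

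For arbitrary features, we solve consistent least squares and $\ell_2$-regularized smooth convex linear prediction to any accuracy, with high probability. This uses repeated single-example batches and a number of rounds independent of the budget.

## 1. Introduction

Adding noise during training is a standard way to limit what a model retains about one example. Differential Privacy (DP) does this with worst-case guarantees, at a cost that grows with the dimension. Xiao, Yang & Suh (2025), hereafter XYS, propose to hide only the update differences that actually occur on the given data. Their noise is dimension-free, and they apply it to memorization, backdoors and copyright. They describe their provable bounds as conservative, which suggests two questions.

**Utility**: How much of the remaining accuracy loss is necessary at a given DSI budget?

**Trust**: What is the strongest bound on memorization that a DSI budget implies?

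### 1.1. Noise That Depends on the Example It Hides

Consider one example with a unit feature vector, trained with the hinge loss. While its margin is at most 1, its gradient is nonzero, so DSI adds noise along its feature vector. Once the margin exceeds 1, the gradient and the noise both vanish. The margin is thus a random walk that stops when the label has been learned. A tighter budget makes the steps larger.

This is consistent with the DSI guarantee. The reference run drops the example's gradient but keeps the noise computed from it, so the reference run learns the label too.

With many examples, the noise for unlearned examples disturbs the learned ones, and each round's covariance solves a coupled semidefinite program. Our main analysis determines the size of this interference.

### 1.2. Contribution and Paper Organization

1. **Sharp Memorization Rate**: For nearly orthogonal features, we bound the training error of DSI gradient descent (Theorem 3.3). A budget $\mu$ enters the bound by multiplying the learning rate by $1+1/\mu$. For random features and the full-batch hinge loss at small budgets, we prove a matching lower bound of order $n/d$ (Theorem 3.4).

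2. **Limits on Trust**: DSI training memorizes a constant fraction of a linear model's capacity (Corollary 4.1). Preventing this with extra isotropic noise takes a constant fraction of the DP noise (Corollary 4.2). The exposure bound in Section 5.1 of XYS does not follow from DSI (Corollary 4.3).

3. **No Utility Cost**: For two standard problem classes, DSI training reaches the noiseless optimum to any accuracy at every budget, with high probability (Theorem 5.1).

Related work is discussed in Appendix A. Proofs are in Appendices B–D.

## 2. Preliminaries

**DSI Noise**: Given differences $z_1,\dots,z_k$ and a per-round budget $\nu^2$, Algorithm 1 of XYS samples $e\sim\mathcal N(0,\Sigma)$, where $\Sigma$ solves

$$\min_\Sigma \operatorname{Tr}(\Sigma)\quad\text{s.t.}\quad \Sigma\succeq z_jz_j^T/\nu^2\ \text{ for all } j. \tag{1}$$

The constraints say that each $z_j$ has Mahalanobis norm at most $\nu$.

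**DSI Training**: Algorithm 2 of XYS takes an optimizer $\mathcal O$ and batches $\mathsf B_t$. With leave-one-out references, it computes

$$z_{i,t}=\mathcal O(w_t,\mathsf B_t\setminus\{i\})-\mathcal O(w_t,\mathsf B_t),\qquad w_{t+1}=\mathcal O(w_t,\mathsf B_t)+e_t, \tag{2}$$

with $e_t$ drawn according to (1). A round whose batch contains $i$ is a *visit* to $i$.

**Definition 2.1** (Budget). A run has budget $\mu$ if, for every example, the per-round budgets of its visits sum to at most $\mu^2$.

The accounting of XYS certifies such a run with $\epsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$, for every $\delta\in(0,1)$. Each iterate $w_t$ is itself the output of a shorter run with budget $\mu$.

**Additional Notations**: $C,c>0$ are universal constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm. We write $x^+=\max(x,0)$, and $\operatorname{avg}$ for the average over $i\in[1:n]$. The vectors $\mathbf 1_j$ and $\mathbf 1_A$ are the indicators of a coordinate and of a set.

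## 3. Memorization by DSI Gradient Descent

The data are $(x_i,y_i)$ with $\|x_i\|=1$ and $y_i\in\{\pm1\}$. Put $v_i=y_ix_i$. Let $K$ be the Gram matrix of the $v_i$ and let $\kappa=\|K-I\|$, which does not depend on the labels. The margin of example $i$ at round $t$ is $m_{i,t}=\langle w_t,v_i\rangle$.

The optimizer is a gradient step on the summed loss:

$$\mathcal O(w,\mathsf B)=w+\eta\sum_{i\in\mathsf B}g(\langle w,v_i\rangle)\,v_i. \tag{3}$$

Here $g(m)=1/(1+e^m)$ for the logistic loss and $g(m)=1\{m\le1\}$ for the hinge loss. Division by a fixed nominal batch size is absorbed into $\eta$.

Training lasts $T$ epochs. Each epoch is a predetermined partition of the data into at most $J$ batches, and each round has budget $\mu^2/T$. Define

$$h=\eta\sqrt T/\mu,\qquad \Gamma=\eta T+h\sqrt T=\eta T(1+1/\mu).$$

We measure the running training error and the mean squared gradient:

$$\mathrm{Err}=\frac1{nT}\sum_t\sum_{i\in\mathsf B_t}\Pr(m_{i,t}\le0),\qquad q=\frac1{nT}\sum_t\sum_{i\in\mathsf B_t}\mathbb E\,g(m_{i,t})^2.$$

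Since $g\ge1/2$ on $(-\infty,0]$, we have $\mathrm{Err}\le4q$. For full batches, $\mathrm{Err}$ is the expected training error averaged over $w_0,\dots,w_{T-1}$.

### 3.1. Upper Bound

**Lemma 3.1** (Shape of the Optimal Noise). *Let $z_j=c_jv_j$ with $c_j>0$, where the Gram matrix of the $v_j$ is within $1/2$ of $I$. The noise from (1) is $\nu^{-1}\sum_j\xi_jz_j$, where $\xi\sim\mathcal N(0,\Omega)$, $\frac12I\preceq\Omega\preceq2I$ and $\Omega_{jj}\ge1$.*

The bounds hold however unequal the $c_j$ are. This matters because the gradients of learned examples are very small.

**Lemma 3.2** (Variance from the First Moment). *Let $N$ be the final value of a martingale started at 0. Suppose its increments are conditionally centered Gaussian, with conditional variances at most deterministic numbers that sum to $V$. Then $\mathbb EN^2\le\sqrt{3V}\,\mathbb E|N|$.*

Lemma 3.2 says that a martingale that cannot rise far must spend most of its time nearly motionless. Under DSI, an example's coefficient is nearly motionless only when the example is fitted.

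We also allow a natural repair. Each round may add independent noise $\mathcal N(0,s_t^2I)$, with the $s_t$ deterministic. Put $S^2=\sum_ts_t^2$. The original algorithm has $S=0$.

**Theorem 3.3** (Memorization at Every Budget). *Suppose $\kappa\le1/2$ and all initial margins are at least $-b$, where $b\ge0$. For either loss, all labels, all $\eta,\mu>0$ and $T\ge\max\{1,\lceil\log_2J\rceil^2\}$,*

$$\mathrm{Err}\le4q\le C\left(\kappa^2+\frac{b+S+\log(e+\Gamma)}{\Gamma}+\sqrt{\frac{\log(eT)}T}\right). \tag{4}$$

The budget appears only through $\Gamma$, and the right side decreases as $\mu$ decreases.

### 3.2. Matching Lower Bound

Call the features *spherical* if they are independent and uniform on the unit sphere of $\mathbb R^d$. In that case $\mathrm{Err}$ also averages over the features, and $\kappa^2$ is of order $n/d$.

**Theorem 3.4** (The Rate Is $n/d$). *Use spherical features, arbitrary labels, full batches, the hinge loss, $w_0=0$ and $S=0$. Fix $T$, $\eta$ and $0<\mu\le\min\{1/100,\eta\sqrt T\}$. Let $n,d\to\infty$ with $n/d\to\alpha\in(0,1/100]$. Then*

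$$\liminf\mathrm{Err}\ge c\alpha.$$

*If also $\log(eT)\le\alpha\sqrt T$, then $\limsup\mathrm{Err}\le C\alpha$.*

In this regime, the fraction of labels left unlearned is determined up to constants by $n/d$ alone. It comes from interference between examples, and tightening the budget does not change its order.

## 4. Consequences for Trust

**Corollary 4.1** (Capacity). *Use spherical features with $n\le d$, independent uniform labels, full batches, either loss, $w_0=0$ and $S=0$. Then*

$$\mathrm{Err}\le r:=C\left(\frac nd+\frac{\log(e+\Gamma)}\Gamma+\sqrt{\frac{\log(eT)}T}\right).$$

*If $r\le1/2$, there is a data-independent round $t$ such that, given the features, $w_t$ carries at least $n(1-H_2(r))$ bits of information about the labels. Here $H_2$ is the binary entropy.*

Thus, at every budget, a DSI run can fit 99% of $cd$ random labels in expectation. The order is optimal, since linear classifiers have VC dimension $d$.

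For comparison, suppose the output were $(\epsilon,\delta)$-indistinguishable from a reference that does not depend on $y_i$. It would then classify example $i$ correctly with probability at most $e^\epsilon/2+\delta$.

At the same budget, full-batch DP gradient descent with unit sensitivity adds isotropic noise of standard deviation $h$ per round.

**Corollary 4.2** (Lower Bound for Isotropic Repairs). *In Corollary 4.1, add isotropic noise with $s_t=\vartheta h$. Then $\mathrm{Err}\le r+C\vartheta$. If $r\le1/8$, reaching $\mathrm{Err}\ge1/4$ therefore requires added noise of expected squared norm at least $c\,d\,h^2$ per round.*

We next consider a *tabular canary*: a training example whose secret is one of $V\ge2$ tokens. Its loss is the cross-entropy of $V$ logits that start at zero and appear in no other example's loss. The rest of the model and data are arbitrary.

Train by $T$ full-batch gradient steps on the summed loss, with the budget split equally. Let $\pi_t$ be the probability that sampling from these logits at round $t$ returns the secret.

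**Corollary 4.3** (Noise-Induced Exposure).

*(a) Without the canary, $\pi_t=1/V$, with or without DSI noise.*

*(b) With the canary, no noise and $\eta T\le1/3$, we have $\pi_t\le2/V$ for all $t\le T$.*

*(c) With the canary and DSI noise, $\pi_1\to1/2$ as $\mu\to0$, and*

$$\frac1T\sum_{t<T}\pi_t\ge1-C\left(\frac{\log V+\log(e+\Gamma)}\Gamma+\sqrt{\frac{\log(eT)}T}\right)^{1/2}.$$

Take $T$ large, $\eta=1/(3T)$, and then $\mu$ small. The noise raises the exposure at most rounds from at most $2/V$ to nearly 1, while the certified $\epsilon$ tends to zero.

For a single canary, Section 5.1 of XYS bounds the exposure by $e^\epsilon P_0+\delta$, where $P_0$ is the exposure without the canary. Here $P_0=1/V$. Hence no bound depending only on $(\epsilon,\delta,P_0)$ can be below 1 in this example.

## 5. Exact Learning with DSI

We now remove the orthogonality assumption by choosing the batches. Let the optimizer have state $\theta$ and act on one example at a time:

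$$\mathcal O(\theta,\{i\})=\theta-\eta\,\phi_i(\theta)u_i,\qquad \mathcal O(\theta,\emptyset)=\theta. \tag{5}$$

**(i) Consistent Least Squares**: The $x_i$ are unit vectors, and the equations $\langle x_i,w\rangle=y_i$ have a common solution. Take $\theta=w$, $u_i=x_i$ and $\phi_i(w)=\langle x_i,w\rangle-y_i$, which is plain SGD.

Let $\theta^*$ be the solution nearest to $\theta_0$, and use the Euclidean norm. Put $\Lambda=1$ and $\rho=\sigma^2/n$, where $\sigma>0$ is a lower bound on the nonzero singular values of the feature matrix.

**(ii) Regularized Linear Prediction**: Let $w^*$ minimize $\sum_i\ell_i(\langle x_i,w\rangle)+\frac\lambda2\|w\|^2$, where $\lambda>0$, $\|x_i\|\le1$, and each $\ell_i$ is convex with 1-Lipschitz derivative. Take

$$\theta=(w,\omega)\in\mathbb R^{d+n},\quad\theta_0=0,\quad u_i=(x_i/\lambda,\mathbf 1_i),\quad\phi_i(\theta)=\omega_i+\ell_i'(\langle x_i,w\rangle).$$

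This is the dual-free SDCA update (Shalev-Shwartz, 2016). Let $\theta^*=(w^*,\omega^*)$ with $\omega_i^*=-\ell_i'(\langle x_i,w^*\rangle)$. Put $\Lambda=1+1/\lambda$ and $\rho=1/(n\Lambda)$, and use the norm

$$\|\theta\|^2=\lambda\|w\|^2+\sum_i(2+\|x_i\|^2/\lambda)\,\omega_i^2.$$

**Theorem 5.1** (No Utility Cost). *In either setting, fix $\mu\in(0,1]$ and $\tau,\beta\in(0,1)$, and let*

$$P=\left\lceil\frac2\rho\log\frac2{\beta\tau^2}\right\rceil,\qquad L=\left\lceil256\Lambda^2\log\frac{6P}{\beta\rho}\right\rceil.$$

*Draw $P$ independent uniform indices and use each as the batch for $L$ consecutive rounds. Run (2) with $\nu=\mu/\sqrt{PL}$ and $\eta=\nu/(4\Lambda)$. This run has budget $\mu$. With probability at least $1-\beta$, its final state satisfies*

$$\|\theta-\theta^*\|\le\tau\|\theta_0-\theta^*\|.$$

Neither the accuracy nor the number of rounds depends on $\mu$. In particular, for runs of unrestricted length in these settings, DSI admits no positive lower bound on high-probability excess empirical risk.

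## 6. Conclusion

In the settings studied here, DSI can be made free in utility because its noise carries the information needed to learn. For the same reason, its budget does not bound memorization. A guarantee against memorization must also account for the dependence of the covariance on the protected example.

Our results do not contradict the divergence calculations or the measurements of XYS. We analyze summed losses and linear or tabular components. The corresponding rates for deep networks trained with Adam or local SGD remain open.

# A. Related Works

## A.1. Data-Dependent Noise and References

Nissim et al. (2007) observed that noise calibrated to local sensitivity can reveal the data. Feldman & Steinke (2018) calibrate noise to the empirical variance, and their analysis charges for changes in that variance. XYS also acknowledge that DSI does not imply input-independent privacy, and they argue that controlling model behavior does not need it. Our results address that claim, since the labels appear in the model's ordinary predictions. Cohen (2025) raises a related objection to near access-freeness, showing that it permits verbatim copying.

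The lower bounds of Bassily et al. (2014) and Gaucher et al. (2026) show that DP has a dimension-dependent cost. They do not describe what DSI training learns. We know of no earlier analysis of its memorization rate.

## A.2. Learning through Noise

Stabilization by multiplicative noise is classical (e.g., Arnold et al., 1983). HaoChen et al. (2021) and Chen et al. (2023) show that gradient noise can attract iterates to sets where it vanishes. We use the same principle, and the oscillating Brownian motion of Keilson & Wellner (1978) is a scalar model for our margins. Our contribution is the analysis of the coupled DSI dynamics, uniformly in the budget and with a matching lower bound.

The optimality condition in Lemma 3.1 appears in Denisov et al. (2022) and, in another form, in XYS. The exact-step contractions in Appendix D follow Strohmer & Vershynin (2009) and the potential arguments of Shalev-Shwartz (2016) and Defazio (2016).

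# B. Deferred Proofs of Section 3

## B.1. Proof of Lemma 3.1

Let $Z$ have columns $z_j/\nu$. Compressing $\Sigma$ to their span preserves feasibility. It also strictly reduces the trace, unless $\Sigma$ is already supported there. Hence the optimum is $\Sigma=Z\Omega Z^T$.

The constraints become $\Omega\succeq\mathbf 1_j\mathbf 1_j^T$ for all $j$. Equivalently, $\Omega\succ0$ and $R_{jj}\le1$, where $R=\Omega^{-1}$. The objective is $\operatorname{Tr}(\Omega\,GKG)$, with $G=\operatorname{diag}(c_j/\nu)$.

This convex problem is strictly feasible, so the KKT conditions give a diagonal $\Theta\succeq0$ with $R\Theta R=GKG$. The right side is invertible. Hence $\Theta\succ0$, and complementary slackness gives $R_{jj}=1$. Now

$$(\Theta^{1/2}R\Theta^{1/2})^2=\Theta^{1/2}GKG\Theta^{1/2}$$

lies between $\frac12\Theta G^2$ and $\frac32\Theta G^2$. The square root is operator monotone, so with $E=G\Theta^{-1/2}$,

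$$\sqrt{1/2}\,E\preceq R\preceq\sqrt{3/2}\,E.$$

Comparing diagonals gives $\sqrt{2/3}\le E_{jj}\le\sqrt2$. Therefore $3^{-1/2}I\preceq R\preceq3^{1/2}I$, which gives the spectral bounds on $\Omega$. Finally, $\Omega\succeq\mathbf 1_j\mathbf 1_j^T$ gives $\Omega_{jj}\ge1$. ∎

## B.2. Proof of Lemma 3.2

For a standard Gaussian $\xi$, the heat equation gives

$$\mathbb E|x+\sqrt v\,\xi|^3-|x|^3=3\int_0^v\mathbb E|x+\sqrt s\,\xi|\,ds\le3v\,\mathbb E|x+\sqrt v\,\xi|.$$

Apply this conditionally at each step and sum. The first absolute moment of a martingale is nondecreasing, so $\mathbb E|N|^3\le3V\,\mathbb E|N|$. The claim follows from $(\mathbb EN^2)^2\le\mathbb E|N|\,\mathbb E|N|^3$. ∎

## B.3. Proof of Theorem 3.3

Put $g_{i,t}=g(m_{i,t})1\{i\in\mathsf B_t\}$, so that $z_{i,t}=-\eta g_{i,t}v_i$. Signs do not affect (1). By Lemma 3.1, applied to the nonzero differences, the DSI noise is $h\sum_ig_{i,t}\xi_{i,t}v_i$. Given the past, $\xi_{i,t}$ is centered Gaussian with variance in $[1,2]$ when $g_{i,t}>0$. Set $\xi_{i,t}=0$ otherwise.

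Define

$$D_{i,t}=\eta\sum_{s<t}g_{i,s},\qquad N_{i,t}=h\sum_{s<t}g_{i,s}\xi_{i,s},\qquad a_t=D_t+N_t.$$

If $f_t$ is the accumulated isotropic noise, then

$$m_{i,t}=m_{i,0}+a_{i,t}+\chi_{i,t},\qquad \chi_{i,t}=((K-I)a_t)_i+\langle f_t,v_i\rangle. \tag{6}$$

We omit the time index for final values, and put $A=\operatorname{avg}\mathbb E\,a_i^+$.

**Step 1: Large gradients force large coefficients.** We have $g^2\le g$ and $\mathbb ED_i=\mathbb Ea_i$, so $\eta Tq\le A$.

Since $D_i\ge0$, we also have $\mathbb E|N_i|=2\mathbb EN_i^+\le2\mathbb Ea_i^+$. Lemma 3.2 with $V=2h^2T$ gives

$$h^2Tq\le\operatorname{avg}\mathbb EN_i^2\le2\sqrt6\,h\sqrt T\,A.$$

Combining the two bounds,

$$\Gamma q\le6A. \tag{7}$$

**Step 2: Interference is small when gradients are small.** Let $\chi_i^*$ be the maximum of $|\chi_{i,t}|$ over visits to $i$. We bound each contribution to $\chi_i^*$ in the norm $(\operatorname{avg}\mathbb E(\cdot)^2)^{1/2}$.

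By Doob's inequality, $(K-I)N_t$ contributes at most

$$2\kappa(\operatorname{avg}\mathbb EN_i^2)^{1/2}\le\sqrt8\,\kappa h\sqrt{Tq},$$

and $f_t$ contributes at most $2S$.

For the drift, let $g^{(k)}\in\mathbb R^n$ collect the values $g_{i,t}$ at the visits in epoch $k$. At the visit to $i$ in that epoch,

$$((K-I)D_t)_i=\eta\sum_{l<k}((K-I)g^{(l)})_i+\eta(L_kg^{(k)})_i.$$

Here $L_k$ keeps the entries $(i,j)$ of $K-I$ for which the batch of $j$ precedes that of $i$.

Halving the list of batches recursively writes $L_k$ as a sum of at most $\lceil\log_2J\rceil$ matrices. Each consists of submatrices of $K-I$ on disjoint rows and disjoint columns, and so has norm at most $\kappa$. Hence $\|L_k\|\le\kappa\sqrt T$.

Bound the squared maximum of the first term by Cauchy–Schwarz over epochs. Bound that of the second by the sum of its squares over epochs. Since $\sum_k\mathbb E\|g^{(k)}\|^2=nTq$, each term contributes at most $\kappa\eta T\sqrt q$. Altogether,

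$$\operatorname{avg}\mathbb E\chi_i^*\le3\kappa\Gamma\sqrt q+2S. \tag{8}$$

**Step 3: Coefficients cannot rise far above the interference.** Let $M=\log(e+\Gamma)$. Call a visit *high* if $m_{i,t}>M$, and *low* otherwise. For both losses, $g_{i,t}\le1/\Gamma$ at high visits.

At the last low visit, (6) gives $a_{i,t}\le M+b+\chi_i^*$. That visit adds at most $\eta+h\max_t|\xi_{i,t}|$. The sub-Gaussian maximal inequality gives $\mathbb E\max_t|\xi_{i,t}|\le2\sqrt{\log(2T)}$.

All later visits are high, so their drift totals at most $\eta T/\Gamma\le1$. Their noise totals at most $2\max_t|N'_t|$, where $N'$ is the martingale of noise increments from all high visits to $i$. By Doob's inequality, this has expectation at most $4\sqrt2\,h\sqrt T/\Gamma\le6$. If there is no low visit, only these last two terms occur.

In both cases,

$$A\le M+b+7+\eta+2h\sqrt{\log(2T)}+\operatorname{avg}\mathbb E\chi_i^*. \tag{9}$$

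Combine (7)–(9), using $\eta/\Gamma\le1/T$ and $h/\Gamma\le1/\sqrt T$:

$$q\le18\kappa\sqrt q+6\left(\frac{M+b+2S+7}\Gamma+\frac1T+2\sqrt{\frac{\log(2T)}T}\right).$$

Since $18\kappa\sqrt q\le q/2+162\kappa^2$, the bound (4) follows. ∎

## B.4. Spherical Features

Let $H_{ij}=K_{ij}^2-1/d$ for $i\ne j$, and $H_{ii}=0$.

**Lemma B.1.** *For spherical features with $n\le d$, we have $\mathbb E\min(\kappa,1)^2\le Cn/d$ and $\mathbb E\|H\|^4\le C/d$. If $n,d\to\infty$ with $n/d\to\alpha\in(0,1/100]$, then $\kappa\le5\sqrt\alpha$ with probability tending to one.*

*Proof.* Generate the features by normalizing the columns of a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries. Let $s$ be the largest distance of its singular values from 1. The Gaussian singular value bound (Davidson & Szarek, 2001) states that

$$\Pr\big(s>(\sqrt n+t)/\sqrt d\big)\le2e^{-t^2/2}.$$

The column norms lie in $[1-s,1+s]$, so $\kappa\le4s/(1-s)^2$ when $s<1$. In particular, $\min(\kappa,1)\le10s$. Both claims about $\kappa$ follow.

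For distinct $i,j,k$, the fourth moments of the sphere give

$$\mathbb E[H_{ij}H_{jk}\mid x_i,x_k]=\frac{2H_{ik}}{d(d+2)}.$$

Expand $\mathbb E\operatorname{Tr}(H^4)$ over closed walks. A walk on four distinct indices contributes $O(d^{-6})$, since $\mathbb EH_{12}^2=O(d^{-2})$. At most $2n^3$ other walks contribute, each at most $\mathbb EH_{12}^4=O(d^{-4})$. The total is $O(1/d)$. ∎

## B.5. Proof of Theorem 3.4

The assumptions give $h\ge1$ and $\Gamma\ge\sqrt T$. The upper bound therefore follows from Theorem 3.3 and Lemma B.1.

For the lower bound, condition on data with $\kappa\le5\sqrt\alpha\le1/2$ and $\|H\|\le d^{-1/8}$. This event has probability tending to one. The $o(1)$ and $o_P(1)$ terms below are uniform over such data, and $T$ is fixed.

Define

$$X_{i,t}=(1-m_{i,t})/h,\quad A_t=\{i:X_{i,t}\ge0\},\quad p_t=|A_t|/n,\quad Q_t=\sum_{s<t}p_s.$$

Then $p_0=1$ and $X_{i,t}=1/h+Y_{i,t}+F_{i,t}$, where $Y_0=F_0=0$ and

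$$Y_{t+1}-Y_t=-K\xi_t,\qquad F_{t+1}-F_t=-\frac\mu{\sqrt T}K\mathbf 1_{A_t}.$$

By Lemma 3.1, the conditional covariance of $K\xi_t$ has norm at most $9/2$. Its diagonal entries $\sigma_{i,t}^2$ are within a factor 2 of $\sum_{j\in A_t}K_{ij}^2$, and this sum is at least $|A_t|/d+(H\mathbf 1_{A_t})_i$. Hence there are $\varepsilon_{i,t}\ge0$ with

$$\operatorname{avg}\sigma_{i,t}^2\le\tfrac92p_t,\qquad \sigma_{i,t}^2\ge\tfrac\alpha2p_t-\varepsilon_{i,t},\qquad \operatorname{avg}\varepsilon_{i,t}=o(1). \tag{10}$$

**Step 1: Empirical moments.** By the Gaussian Poincaré inequality, any $n^{-1/2}$-Lipschitz function of $Y_{t+1}$ has conditional variance at most $9/(2n)$. Apply this to the empirical mean and root mean square. Induction on $t$ gives

$$\operatorname{avg}Y_{i,t}=o_P(1),\qquad(\operatorname{avg}Y_{i,t}^2)^{1/2}\le\sqrt{9Q_t/2}+o_P(1). \tag{11}$$

**Step 2: The margins spread out.** Let $\psi_a(x)=\mathbb E|x+\sqrt a\,\xi|$ for a standard Gaussian $\xi$. This function is 1-Lipschitz in $x$ and nondecreasing in $a$, and $|\psi_a-\psi_{a'}|\le\sqrt{|a-a'|}$.

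Fix $k\in[1:T]$ and put

$$a_t=\tfrac\alpha2(k-Q_t)^+,\qquad W_t=\operatorname{avg}\psi_{a_t}(Y_{i,t}).$$

The value $a_{t+1}$ is known at time $t$. By (10), $a_{t+1}+\sigma_{i,t}^2\ge a_t-\varepsilon_{i,t}$, so

$$\mathbb E[W_{t+1}\mid\text{past}]=\operatorname{avg}\psi_{a_{t+1}+\sigma_{i,t}^2}(Y_{i,t})\ge W_t-o(1).$$

The Poincaré bound now gives $W_t\ge W_0-o_P(1)$, where $W_0=\sqrt{\alpha k/\pi}$. This holds simultaneously for the finitely many pairs $(t,k)$.

For $t\ge1$, choose $k=\lfloor Q_t\rfloor\ge Q_t/2$. Then $W_t=\operatorname{avg}|Y_{i,t}|$. Together with (11), this yields

$$\operatorname{avg}Y_{i,t}^+\ge\sqrt{\alpha Q_t/(8\pi)}-o_P(1). \tag{12}$$

**Step 3: Many examples stay active.** Suppose $Q_T\le\alpha T$. By Cauchy–Schwarz,

$$\operatorname{avg}|F_{i,t}|\le\frac\mu{\sqrt T}\sum_{s<t}(p_s+\kappa\sqrt{p_s})\le6\mu\sqrt{\alpha Q_t},\qquad(\operatorname{avg}F_{i,t}^2)^{1/2}\le\tfrac32\mu\sqrt{Q_t}.$$

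Recall that $\mu\le1/100$ and that $Q_t\ge1$ for $t\ge1$. Outside an event of vanishing probability, (11) and (12) then imply, for $1\le t\le T$,

$$\operatorname{avg}X_{i,t}^+\ge\tfrac18\sqrt{\alpha Q_t},\qquad\operatorname{avg}X_{i,t}^2\le16Q_t.$$

Since $(\operatorname{avg}X_{i,t}^+)^2\le p_t\operatorname{avg}X_{i,t}^2$, we get $p_t\ge\alpha/1024$. Whether or not $Q_T\le\alpha T$, it follows that $Q_T\ge\alpha T/1024$ with probability tending to one.

**Step 4: Active examples cause errors.** Since $\|K\mathbf 1_{A_t}\|^2\le\frac94|A_t|$, at least half of the $i\in A_t$ have $|F_{i,t+1}-F_{i,t}|\le1$. Each has $\sigma_{i,t}^2\ge1/2$. With conditional probability at least $\Pr(\mathcal N(0,1/2)\ge2)$, such an example has $X_{i,t+1}\ge1\ge1/h$ and is misclassified.

Thus the expected error at round $t+1$ is at least $c\,\mathbb Ep_t$. The error at round 0 is $1\ge p_{T-1}$. Summing gives $T\cdot\mathrm{Err}\ge c\,\mathbb EQ_T$, which proves the claim. ∎

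# C. Deferred Proofs of Section 4

## C.1. Proof of Corollaries 4.1 and 4.2

When $\kappa\le1/2$, apply Theorem 3.3 with $b=0$. Otherwise, bound the error by $1\le4\min(\kappa,1)^2$. Averaging with Lemma B.1 gives $\mathrm{Err}\le r$.

Some fixed round therefore has expected error at most $r$. By subadditivity of entropy, Fano's inequality and concavity of $H_2$, the labels have entropy at most $nH_2(r)$ given that iterate and the features. This proves Corollary 4.1.

With the added noise, $S=\vartheta h\sqrt T\le\vartheta\Gamma$, which adds $C\vartheta$ to (4). So $\mathrm{Err}\ge1/4$ and $r\le1/8$ force $\vartheta\ge c$. The added noise has expected squared norm $d\vartheta^2h^2$ per round, which proves Corollary 4.2. ∎

## C.2. Proof of Corollary 4.3

Without the canary, no gradient touches its logits. The optimal noise lies in the span of the differences, so it does not touch them either. This proves (a).

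With the canary, its difference $z$ lies in the logit block, and all other differences lie in the complementary block. Any feasible $\Sigma$ has logit block $\Sigma_{11}\succeq zz^T/\nu^2$, and $(zz^T/\nu^2)\oplus\Sigma_{22}$ is also feasible. Optimality therefore forces $\Sigma_{11}=zz^T/\nu^2$.

The noise on the logits is thus a scalar multiple of the canary's gradient. By induction, the $V-1$ incorrect logits remain equal.

Let $m_t$ be the log-odds of the secret, and put $\varrho=V/(V-1)\in(1,2]$. With the logistic $g$, the secret has probability $1-g(m_t)$, and

$$m_0=-\log(V-1),\qquad m_{t+1}=m_t+\varrho\,g(m_t)(\eta+h\xi_t),$$

where the $\xi_t$ are independent standard Gaussians.

Without noise, $m_t\le m_0+2\eta T$. Hence $\pi_t\le e^{2/3}/V\le2/V$, proving (b).

With noise, $h\to\infty$ as $\mu\to0$, so $\pi_1\to1/2$. The recursion is that of Theorem 3.3 with $n=1$, $\kappa=0$, step size $\varrho\eta$ and $b=\log(V-1)$. By Cauchy–Schwarz, $T^{-1}\sum_{t<T}(1-\pi_t)\le\sqrt q$, which proves (c). ∎

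# D. Proof of Theorem 5.1

There are $PL$ rounds, each with budget $\mu^2/(PL)$, so the run has budget $\mu$.

In both settings, the function $s\mapsto\phi_i(\theta+su_i)$ has all difference quotients in $[1,\Lambda]$. Let $\Pi_i\theta$ be the unique zero of $\phi_i$ on this line. All iterates lie in $\theta_0+\operatorname{span}\{u_i\}$.

**Step 1: Exact steps contract.** We claim that on this affine space,

$$\operatorname{avg}\|\Pi_i\theta-\theta^*\|^2\le(1-\rho)\|\theta-\theta^*\|^2. \tag{13}$$

In setting (i), $\Pi_i$ reduces the squared distance by $\langle x_i,\theta-\theta^*\rangle^2$. Since $\theta-\theta^*$ lies in the span of the features, averaging gives (13).

In setting (ii), write $\Pi_i\theta=(w',\omega')$ and define

$$a=\omega_i-\omega_i^*,\quad a'=\omega_i'-\omega_i^*,\quad p=\langle x_i,w-w^*\rangle,\quad p'=\langle x_i,w'-w^*\rangle,\quad s=\|x_i\|^2/\lambda.$$

Then $p'=p+s(a'-a)$, and expansion gives

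$$\lambda\|w'-w^*\|^2-\lambda\|w-w^*\|^2=2a'p'-2ap-s(a'^2-a^2).$$

Since $\omega_i'=-\ell_i'(\langle x_i,w'\rangle)$ and $\ell_i'$ is monotone and 1-Lipschitz, $a'p'\le-a'^2$. Adding $(2+s)(a'^2-a^2)$ shows that the full squared distance decreases by at least $2ap+2a^2$.

On the affine space, $\lambda(w-w^*)=\sum_i(\omega_i-\omega_i^*)x_i$. The average decrease is therefore at least

$$\frac2n\left(\lambda\|w-w^*\|^2+\|\omega-\omega^*\|^2\right)\ge\frac{\|\theta-\theta^*\|^2}{n\Lambda},$$

which proves (13).

**Step 2: The noise performs the exact step.** Consider a phase of $L$ rounds with batch $\{i\}$, started at $\theta$. Write its iterates as $\Pi_i\theta+r_tu_i$. The solution of (1) for a single difference is $zz^T/\nu^2$, so

$$r_{t+1}=r_t\left(1-k_t\eta-\frac{k_t}{4\Lambda}\xi_t\right).$$

Here $\xi_t$ is a standard Gaussian, and the secant slope $k_t\in[1,\Lambda]$ is determined by the past.

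For every real $x$,

$$\tfrac12\left(|1+x|^{1/2}+|1-x|^{1/2}\right)\le1-x^2/8+x^4/4.$$

For $|x|\le1$, this follows from the binomial series. For $|x|\ge1$, the left side is at most $|x|^{1/2}$, which the right side exceeds at $|x|=1$ and outgrows thereafter. Taking Gaussian expectations gives

$$\mathbb E|1+s\xi|^{1/2}\le1-s^2/16\qquad(0\le s\le1/4).$$

The function $a\mapsto\mathbb E|a+s\xi|^{1/2}$ is nondecreasing for $a\ge0$, and $0\le k_t\eta\le1/4$. Hence

$$\mathbb E|r_L|^{1/2}\le e^{-L/(256\Lambda^2)}|r_0|^{1/2}.$$

Put $\zeta=\rho/8$, and call the phase *good* if $|r_L|\le\zeta|r_0|$. By Markov's inequality and the choice of $L$, a phase fails with conditional probability at most $\beta/(2P)$.

**Step 3: Combining the phases.** A good phase ends at a state $\theta'$ with

$$\|\theta'-\theta^*\|\le(1+\zeta)\|\Pi_i\theta-\theta^*\|+\zeta\|\theta-\theta^*\|.$$

By (13), the root mean square of the right side over $i$ is at most $(1-\rho/4)\|\theta-\theta^*\|$.

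Let $\mathcal G$ be the event that all phases are good. Iterating gives

$$\mathbb E\left[\|\theta_{\rm final}-\theta^*\|^2\,1_{\mathcal G}\right]\le e^{-\rho P/2}\|\theta_0-\theta^*\|^2\le\tfrac12\beta\tau^2\|\theta_0-\theta^*\|^2.$$

Markov's inequality and $\Pr(\mathcal G^c)\le\beta/2$ complete the proof. ∎
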